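\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newcommand{\ol}{\overline}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cav}{cav}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Coordination in State-Dependent Networks:\\ Many Agents with Tree-Structured Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Larrousse, Lasaulce and Wigger found the joint distributions that two agents can implement over a state-dependent channel when one agent knows the state sequence in advance and the other sees only past channel outputs. We extend their theorem to any number of agents, each with its own non-causal forecast of an i.i.d.\ state. The forecasts must form a tree: they are nested along branches and conditionally independent across them. All agents observe a public signal strictly causally. This signal must be produced by the branches in turn, and it must reveal the past forecasts of the agents that are not leaves. In the two-agent model every channel meets these requirements.

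Under these assumptions the implementable set is described, up to closure, by one information inequality per edge of the tree, evaluated on an auxiliary conversation about a single state. For nested forecasts, one auxiliary variable of bounded cardinality suffices for any number of agents. For independent forecasts, conversations of bounded size do not give the exact set in general. However, if every informed agent can influence the signal, then $r$ rounds approximate the set within $O(r^{-1/3}\log r)$.
\end{abstract}

\section{Introduction}

When agents have no dedicated link, their actions have to earn a payoff and carry information at the same time. The resulting trade-off is well understood when one agent foresees the state and a second agent follows it. Much less is known when knowledge of the future is spread over the network, so that an agent may have to listen, reply and relay before the relevant stage arrives. This paper solves a class of such problems with arbitrarily many agents.

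The setting is the following. Over $T$ stages, nature draws i.i.d.\ states $S_t=(S_{v,t})_v$. Agent $v$ knows the whole sequence $S_v^T$, its \emph{forecast}, from the start. At stage $t$ the agents choose actions $X_t=(X_{v,t})_v$, and afterwards they all observe the output $Y_t$ of a memoryless channel $\Gamma(y|s,x)$. Any expected average payoff
\[
\E\Big[\frac1T\sum_{t=1}^T w(S_t,X_t)\Big]
\]
is a linear function of the time average of the laws of $(S_t,X_t)$. We therefore study the possible limits of this average, which are called implementable distributions.

Gossner, Hern\'andez and Neyman \cite{GHN} solved the case of one forecaster and one follower under perfect monitoring; see also \cite{CZ}. For an arbitrary channel, with $X_0$ the state, Agent~1 informed and Agent~2 uninformed, Larrousse, Lasaulce and Wigger \cite[Theorem~1]{LLW} proved that a distribution is implementable exactly when
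\begin{equation}\label{eq:LLW}
I(X_0;X_2)\le I(V;Y|X_2)-I(V;X_0|X_2)
\end{equation}
for some $V$ such that $V-(X_0,X_1,X_2)-Y$ is a Markov chain. The direct part is due to Larrousse, Lasaulce and Bloch \cite{LLB}. The closest later work is \cite{LLW2}. It treats any number of agents when all state information is causal, two agents when one of them has non-causal information, and some special two-agent cases in which both have it. Other extensions concern side information \cite{LT}, Markov channels \cite{ZLO} and finite blocklengths \cite{MCL}, each with one encoder and one decoder. We know of no earlier characterization for three or more agents with different non-causal forecasts.

Theorem~\ref{thm:tree} gives such a characterization when the forecasts form a tree and the signal satisfies conditions (A1) and (A2) below. Every edge of the tree contributes one inequality of the form \eqref{eq:LLW}. Theorem~\ref{thm:path} treats nested forecasts. It needs a single auxiliary variable, and it contains \cite[Theorem~1]{LLW} together with its cardinality bound. Theorem~\ref{thm:star} treats independent forecasts. There, unlike in \eqref{eq:LLW}, the auxiliary variables cannot be bounded, as we show on a power control example that is solved in closed form.

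Our converse applies the argument of \cite{LLW} to each subtree, and embeds one stage into the whole play as in direct-sum proofs of communication complexity \cite{BBCR}. The direct part needs a different code. In the block-Markov code of \cite{LLB}, one agent prepares all messages by itself. Here the plan for a block has to be negotiated, it depends on the messages that the block will carry, and the negotiation has to be carried by other blocks. We resolve this circularity by a recursion. Its components are known: interactive source coding \cite{Kaspi,MI}, the likelihood encoder \cite{SCP}, Wyner--Ziv binning and superposition coding \cite{EGK}, and the bits-back idea of letting useful data serve as randomness \cite{HvC}.

\section{Problem formulation and main results}

All alphabets are finite. The agents are the vertices of a finite tree with root $o$ and at least one edge. We write $u\preceq v$ if $u$ lies on the path from $o$ to $v$, endpoints included. The subtree of $v$ is $[v]=\{u:v\preceq u\}$, and the parent of $v\ne o$ is $v^-$. A set used as a subscript denotes a tuple, as in $S_{[v]}$ or $x_{\preceq v}$.

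The forecast $S_o$ is constant, $S_{v^-}$ is a function of $S_v$, and the state has the law
\begin{equation}\label{eq:rho}
\rho(s)=\prod_{v\ne o}\rho_v(s_v|s_{v^-}).
\end{equation}
Thus the leaves are the best informed agents. If the network has no uninformed agent, the root is a dummy with a single action. We write $\mc S$ for the support of $\rho$ and $\mc X$ for the set of action profiles. Strategies are functions
\[
X_{v,t}=\sigma_{v,t}(S_v^T,Y^{t-1}).
\]
Given $(S^T,X^t,Y^{t-1})$, the signal $Y_t$ has the law $\Gamma(\cdot|S_t,X_t)$. We make two assumptions on $\Gamma$.

\begin{itemize}
\item[(A1)] \emph{The branches produce the signal in turn.} We have $y=(y^{(1)},\dots,y^{(J)})$, and there are leaves $\lambda_1,\dots,\lambda_J$ such that
\[
\Gamma(y|s,x)=\prod_{j=1}^J\Gamma_j\big(y^{(j)}\,\big|\,y^{(1)},\dots,y^{(j-1)},s_{\lambda_j},x_{\preceq\lambda_j}\big).
\]
\item[(A2)] \emph{Shared forecasts become public after their stage.} For every non-leaf $v$ there is a function $\phi_v$ with $\phi_v(y)=s_v$ whenever $\Gamma(y|s,x)>0$.
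\end{itemize}

Perfect monitoring, $Y=(S,X)$, satisfies both assumptions on every tree. They also hold if the state is revealed and each action is seen through its own noisy state-dependent channel. Assumption (A1) is void when the tree has one leaf, and (A2) is void when every agent other than $o$ is a leaf.

\begin{definition}[Implementability]
Let $\hat Q_T$ be the empirical distribution of $(S_t,X_t)_{t\le T}$. A distribution $\ol Q$ on $\mc S\times\mc X$ is \emph{implementable} if there are strategies, one profile for each $T$, such that $\E\hat Q_T\to\ol Q$.
\end{definition}

The next object replaces the auxiliary variable of \eqref{eq:LLW}. It involves one copy of the state and one use of the channel.

\begin{definition}[Conversation]
Let $S\sim\rho$. A \emph{conversation} is a finite sequence of messages $Z_1,\dots,Z_r$. Message $Z_q$ has a fixed \emph{speaker} $k_q$ and a fixed \emph{address} $a_q\preceq k_q$, and it is heard by the agents in $[a_q]$. Given $(S,Z^{q-1})$, its law depends only on $S_{k_q}$ and on the earlier messages heard by $k_q$. Let
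\[
U_v=(Z_q:a_q\preceq v)
\]
be everything that $v$ hears. At the end, each non-leaf $v$ takes an action $X_v$ that is a function of $(U_v,S_v)$. Each leaf $\lambda$ independently draws $X_\lambda$ from a law depending on $(U_\lambda,S_\lambda)$. Finally $Y$ is drawn from $\Gamma(\cdot|S,X)$.
\end{definition}

A conversation is \emph{admissible} if, for every $v\ne o$ with parent $p$,
\begin{equation}\label{eq:edge}
I(S_{[v]};U_p|S_p)\le I(U_{[v]};Y|U_p,S_p)-I(U_{[v]};S_{[v]}|U_p,S_p).
\end{equation}
Since $U_p$ is part of $U_{[v]}$, this says that the \emph{slack}
\begin{equation}\label{eq:slack}
\Delta_v=I(U_{[v]};Y|U_p,S_p)-I(U_{[v]};S_{[v]}|S_p)
\end{equation}
is nonnegative.

\begin{theorem}[Tree-structured forecasts]\label{thm:tree}
Assume (A1) and (A2). The set of implementable distributions is the closure of the set of laws of $(S,X)$ in admissible conversations. Moreover, for every implementable $\ol Q$ there are strategies with $\E\|\hat Q_T-\ol Q\|_1\to0$.
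\end{theorem}
\begin{proof}
See Section~\ref{sec:tree}.
\end{proof}

For a path, the conversation collapses to one variable. We write $X_{\ge k}=(X_k,\dots,X_K)$.

\begin{theorem}[Nested forecasts]\label{thm:path}
Consider agents $1,\dots,K$, $K\ge2$, where each $S_{k+1}$ is a function of $S_k$. Let $\Gamma$ be any channel whose output determines $S_2$. A distribution $\ol Q$ with state marginal $\rho$ is implementable if and only if there is a law
\[
\ol Q(s,x)\,P(v|s,x)\,\Gamma(y|s,x)
\]
under which $V$ determines $(S_2,X_{\ge2})$ and, for $k=2,\dots,K$,
\begin{equation}\label{eq:path}
I(S_1;X_{\ge k}|S_k)\le I(V;Y|X_{\ge k},S_k)-I(V;S_1|X_{\ge k},S_k).
\end{equation}
One can take $|\mc V|\le|\mc S_1||\mc X_1|\cdots|\mc X_K|$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:path}.
\end{proof}

Under perfect monitoring the best choice is $V=Y$, and \eqref{eq:path} becomes
\[
I(S_1;X_{\ge k}|S_k)\le H(X_1,\dots,X_{k-1}|S_1,X_{\ge k}),\qquad k=2,\dots,K.
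\]
This is a $K$-agent version of the constraint of \cite{GHN}, with no auxiliary variable.

Call a leaf $\lambda$ \emph{mute} if $\Gamma(\cdot|s,x)$ does not depend on $x_\lambda$ for any $s\in\mc S$.

\begin{remark}
Take $K=2$, $S_1=X_0$ and $S_2$ constant. Then every channel is allowed, and \eqref{eq:path} is \eqref{eq:LLW}, since replacing $V$ by $(V,X_2)$ does not change \eqref{eq:LLW}. In \cite{LLW} Agent~1 does not observe $Y$, but this makes no difference. If Agent~1 is not mute, it knows every label and index in our code and never needs $Y$. If it is mute, \eqref{eq:LLW} forces $X_2$ to be independent of $X_0$, and Agent~2 can follow a fixed schedule.
\end{remark}

Next let agents $1,\dots,K$ be leaves attached to the root, so that their forecasts are independent. A \emph{public conversation} is a sequence of messages that are all addressed to the root.

\begin{theorem}[Independent forecasts]\label{thm:star}
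Assume (A1).
\begin{enumerate}
\item[(i)] The implementable set is the closure of the set of $(S,X)$-marginals of laws
\begin{equation}\label{eq:starlaw}
\rho(s)\,P(u|s)\,\mathbf 1\{x_o=f(u)\}\prod_{k=1}^KP_k(v_k,x_k|u,s_k)\;\Gamma(y|s,x)
\end{equation}
in which $U$ is a public conversation and
\begin{equation}\label{eq:star}
I(S_k;U)\le I(V_k;Y|U)-I(V_k;S_k|U),\qquad k=1,\dots,K.
\end{equation}
One can take $|\mc V_k|\le|\mc S_k||\mc X_k|$.
\item[(ii)] Suppose that no leaf is mute. There is a constant $C$, depending only on the network, such that for all $r\ge2$ every implementable distribution is within $Cr^{-1/3}\log r$ of a marginal as in (i), with $U$ of the following form. It consists of a time-sharing variable with at most $|\mc S||\mc X|+K$ values, followed by $r$ rounds. In each round, each agent $k$ sends one message with at most $|\mc S_k|$ values.
\end{enumerate}
\end{theorem}
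\begin{proof}
See Section~\ref{sec:star}.
\end{proof}

\begin{remark}
Assumption (A1) cannot be dropped, because a channel may compute for the agents \cite{NG}. Let $S_1,S_2$ be independent fair bits and let $Y=X_1\oplus X_2$. With $X_{k,t}=S_{k,t+1}$, the root can play $X_{o,t}=S_{1,t}\oplus S_{2,t}$ for all $t\ge2$. On the other hand, $V_1$ and $V_2$ are independent given $U$ in \eqref{eq:starlaw}, so \eqref{eq:star} gives $I(S_1;U)+I(S_2;U)\le H(Y)\le1$ bit. Hence
\[
H(S_1\oplus S_2|X_o)\ge H(S_1\oplus S_2|U)\ge\max_kH(S_k|U)\ge\tfrac12
\]
for all these laws. We make no claim without (A2). For trees other than those of Theorems~\ref{thm:path} and~\ref{thm:star}, we do not bound the size of conversation needed for a given accuracy.
\end{remark}

\section{Application: Joint Power Control}

Two transmitters each foresee the quality of their own link. Link $k$ is usable ($S_k=1$) with probability $\alpha\in(0,1)$ and unusable ($S_k=0$) otherwise, independently of the other link. A transmitter is either silent or uses one of two power levels. Monitoring is perfect.

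Suppose that a transmission is useful only when both links are usable. The target $\ol Q_\alpha$ keeps both transmitters silent unless $S_1=S_2=1$. In that case their power levels are independent and uniform. The choice of level is then the only means of communication, and it is available only at stages for which coordination has already succeeded.

\begin{proposition}\label{prop:ex}
The distribution $\ol Q_\alpha$ is implementable if and only if
\begin{equation}\label{eq:ex}
\int_\alpha^1\frac1{z^3}\ln\frac1{1-z}\,dz\le\ln2,
\end{equation}
that is, if and only if $\alpha\ge\alpha^\star\approx0.799$. No admissible conversation has marginal $\ol Q_{\alpha^\star}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:ex}.
\end{proof}

The closure in Theorems~\ref{thm:tree} and~\ref{thm:star} is therefore necessary. Admissible conversations of bounded length and bounded alphabets have a compact set of marginals, so no such bounds give the exact implementable set in this example.

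\section{Proof of Theorem~\ref{thm:tree}}\label{sec:tree}

We first record three properties of conversations. The converse and the direct part follow.

\begin{lemma}\label{lem:conv}
\begin{enumerate}
\item[(a)] Let $v\neq o$ have parent $p$. Given $(S_p,U_p)$, the variables $(S_u,U_u,X_u)_{u\in[v]}$ are independent of $(S_u,U_u,X_u)_{u\notin[v]}$. Without the actions, the same holds after any initial segment of the conversation.
\item[(b)] If some messages addressed to a leaf $\lambda$ are erased, the remaining variables again have the law of a conversation. If $\lambda$ is deleted together with $S_\lambda$, $X_\lambda$ and all messages addressed to it, the remaining forecasts, messages and actions have the law of a conversation on the smaller tree.
\item[(c)] The vectors $(Q_{SX},(\Delta_v)_{v\ne o})$ obtained from conversations form a convex set.
\end{enumerate}
\end{lemma}
\begin{proof}
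(a) The joint law is the product of the factors in \eqref{eq:rho}, the message kernels and the action kernels. Assign each factor to the agent concerned, and a message kernel to its speaker. The only variables shared by factors inside and outside $[v]$ are $s_p$ and the messages in $U_p$.

(b) Only the kernels of $\lambda$ use the erased variables. By (a), at every moment their conditional law given the retained variables depends only on $S_\lambda$ and the retained part of $U_\lambda$ in the first case, and only on $(S_{\lambda^-},U_{\lambda^-})$ in the second. Average the kernels of $\lambda$ with respect to this law. In the second case, make $\lambda^-$ the speaker of the retained messages of $\lambda$.

(c) Start with a coin that is independent of $S$ and addressed to the root. Then run both conversations, with constant messages in the one that was not selected. The marginal and both terms of \eqref{eq:slack} are averaged.
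\end{proof}

\subsection{Converse}

Fix $T$, a strategy profile and a stage $t$. We realize the law of the play at stage $t$ by a conversation about $S=S_t$, in three steps.
\begin{enumerate}
\item Going from the root towards the leaves, each non-leaf $v$ draws $S_v^{t-1}$ given its parent's sequence and addresses it to the root.
\item In the same order, each agent $v$ draws $S_{v,t+1}^T$ given its parent's sequence and addresses it to $v$. Each leaf $\lambda$ also draws $S_\lambda^{t-1}$ and addresses it to $\lambda$.
\item The components of $Y_1,\dots,Y_{t-1}$ are drawn in order and addressed to the root. Component $j$ of each signal is spoken by $\lambda_j$.
\end{enumerate}
Step 3 is legitimate by (A1): the leaf $\lambda_j$ knows $S_{\lambda_j}^T$ and the earlier signals, so it can compute the actions on its branch. Every $X_{v,t}$ is a function of $S_{v,t}$ and of what $v$ has heard. The signal $Y_t$ is drawn from $\Gamma(\cdot|S_t,X_t)$.

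Now erase the messages $S_\lambda^{t-1}$ of the leaves, using Lemma~\ref{lem:conv}(b). By (A2), the messages of Step 1 are functions of $Y^{t-1}$. Hence, up to one-to-one maps, for $v\ne o$ with parent $p$,
\[
U_{[v]}=(Y^{t-1},S_{[v],t+1}^T),\qquad (U_p,S_{p,t})=(Y^{t-1},S_p^T).
\]
Let $\Delta_{v,t}$ be the slack of this conversation. The first terms of the slacks sum to
\begin{align*}
\sum_{t=1}^T I(S_{[v],t+1}^T;Y_t|Y^{t-1},S_p^T)
&\overset{(a)}=\sum_{t=1}^T I(Y^{t-1};S_{[v],t}|S_{[v],t+1}^T,S_p^T)\\
&\overset{(b)}=\sum_{t=1}^T I(Y^{t-1},S_{[v],t+1}^T,S_p^{t-1};S_{[v],t}|S_{p,t})\\
&\overset{(c)}=\sum_{t=1}^T I(Y^{t-1},S_{[v],t+1}^T;S_{[v],t}|S_{p,t}).
\end{align*}
Here $(a)$ is the Csisz\'ar sum identity \cite[Ch.~2]{EGK}, conditioned on $S_p^T$; $(b)$ holds because the states are i.i.d.; and $(c)$ uses (A2). The last line is the sum of the second terms of the slacks. Thus $\sum_t\Delta_{v,t}=0$ for every $v\ne o$.

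By Lemma~\ref{lem:conv}(c), the uniform mixture of these $T$ conversations is admissible. Its marginal is $\E\hat Q_T$. Letting $T\to\infty$ proves the converse.

\subsection{Achievability}

Fix an admissible conversation with law $Q$ and marginal $\ol Q$. We construct strategies with $\E\|\hat Q_T-\ol Q\|_1\to0$. The set of distributions for which this is possible is closed, so it suffices to treat marginals arbitrarily close to $\ol Q$. We may use common and private randomness, because some realization of it does at least as well as the average.

Besides (A2), we use only the following consequence of (A1): there are functions $\gamma_v\ge0$ with
\begin{equation}\label{eq:prod}
\Gamma(y|s,x)=\prod_v\gamma_v(y,s_v,x_{\preceq v}).
\end{equation}
We assume here that no leaf is mute. Appendix~\ref{app:mute} removes this assumption.

\textit{Strict slack:}
For a leaf $\lambda$, choose $s\in\mc S$, $y$, and profiles $x,x'$ that differ only at $\lambda$, with $\Gamma(y|s,x)\ne\Gamma(y|s,x')$. Let $\lambda$ address a fair bit $Z$ to itself. Let the agents play $x'$ if $Z=1$ and $S_\lambda=s_\lambda$, and $x$ otherwise. By \eqref{eq:prod},
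\[
P(y|Z=1)-P(y|Z=0)=\big(\gamma_\lambda(y,s_\lambda,x'_{\preceq\lambda})-\gamma_\lambda(y,s_\lambda,x_{\preceq\lambda})\big)
\sum_{\tilde s:\,\tilde s_\lambda=s_\lambda}\rho(\tilde s)\prod_{v\ne\lambda}\gamma_v(y,\tilde s_v,x_{\preceq v}).
\]
The first factor is nonzero and the term $\tilde s=s$ is positive. Hence
\begin{equation}\label{eq:bit}
I(Z;Y)>0.
\end{equation}
This conversation has $\Delta_v=I(Z;Y|S_{v^-})\ge I(Z;Y)$ for $o\prec v\preceq\lambda$, and $\Delta_v=0$ elsewhere. Mixing in these conversations with small weights, we may assume that all $\Delta_v>0$. We may also assume that every speaker is a leaf, since a leaf in $[k_q]$ knows everything that $k_q$ knows.

\textit{Making all messages public:}
Identify each message alphabet with a cyclic group. Let $M_q=Z_q$ if $a_q=o$. Otherwise let $M_q$ be $Z_q$ plus an independent uniform pad. Let $\Theta_v$ collect the pads of the messages addressed to $v$, and put
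\[
W_v=\Theta_{\preceq v},\qquad A_v=(S_v,W_v),\qquad M=(M_1,\dots,M_r).
\]
The family $(A_v)$ has a law of the form \eqref{eq:rho}. The sequence $M$ is a conversation about it in which all messages are addressed to the root.

Let $M'$ be the list of padded messages. It is independent of $(S,Z^r,X,Y)$, and $(M,W_v)$ is in one-to-one correspondence with $(M',U_v)$ for every $v$. With $p=v^-$, it follows that
\begin{align}
\Delta_v&=I(W_{[v]};Y|M,A_p)-I(M;S_{[v]}|W_{[v]},S_p)\notag\\
&=C_v-I(M;A_{[v]}|A_p),\qquad\text{where } C_v=I(W_{[v]};M,Y|A_p).\label{eq:back}
\end{align}
The first line also uses that the pads are independent of $S$. The second line adds $I(M;W_{[v]}|A_p)$ to both terms.

\textit{Rates:}
Put $c_{q,u}=I(M_q;A_u|M^{q-1},A_{u^-})$ for $o\prec u\preceq k_q$, and $c_{q,u}=0$ otherwise. Then
\[
\sum_{u\in[v]}c_{q,u}=I(M_q;A_{[v]}|M^{q-1},A_{v^-}).
\]
If $k_q\in[v]$, this follows from the chain rule along the path from $v$ to $k_q$ and from the Markov chain $M_q-(M^{q-1},A_{k_q})-A_{[v]}$. If $k_q\notin[v]$, both sides vanish, by Lemma~\ref{lem:conv}(a) applied to $(A,M)$. Summing over $q$ and using \eqref{eq:back} gives $\sum_q\sum_{u\in[v]}c_{q,u}<C_v$.

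For $o\prec u\preceq k_q$ choose rational rates $R_{q,u}\ge0$. For $u\ne k_q$ take $R_{q,u}$ slightly below $c_{q,u}$, or zero if $c_{q,u}=0$. Take $R_{q,k_q}$ above $c_{q,k_q}$ by slightly more than the total of these reductions. With $R_u=\sum_{q:\,u\preceq k_q}R_{q,u}$, we obtain
\begin{align}
\sum_{o\prec u\preceq k_q}R_{q,u}&>I(M_q;A_{k_q}|M^{q-1}),\label{eq:r1}\\
\sum_{o\prec u\preceq v}R_{q,u}&<I(M_q;A_v|M^{q-1})\quad\text{for }o\prec v\prec k_q,\text{ unless the sum is }0,\label{eq:r2}\\
\sum_{u\in[v]}R_u&<C_v\quad\text{for }v\ne o.\label{eq:r3}
\end{align}

We use the following known form of soft covering (compare \cite{SCP}), and include its short proof.

\begin{lemma}\label{lem:plant}
Let $(G^n,A^n)$ be i.i.d.\ according to the marginal of a law $Q_{GAM}$, and let $R>I(M;A|G)$. Draw a list of $2^{nR}$ words $\mathbf c_j$ independently from $Q^n_{M|G}(\cdot|G^n)$. Choose an index $\mathsf J$ with probabilities proportional to
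\[
\ell(\mathbf c_j)=\frac{Q^n_{M|GA}(\mathbf c_j|G^n,A^n)}{Q^n_{M|G}(\mathbf c_j|G^n)},
\]
and arbitrarily if all these numbers vanish. The resulting joint law is within $o(1)$, in total variation, of the following \emph{planted} law: $\mathsf J$ is uniform and independent of $(G^n,A^n)$, the word $\mathbf c_{\mathsf J}$ is drawn from $Q^n_{M|GA}$, and the other words are drawn as before.
\end{lemma}
\begin{proof}
The planted law has density $\Lambda=2^{-nR}\sum_j\ell(\mathbf c_j)$ with respect to the original one. Fix $R'$ with $I(M;A|G)<R'<R$ and split each term according to whether $\ell\le2^{nR'}$. Given $(G^n,A^n)$, the part of $\Lambda$ formed by the small terms has variance at most $2^{n(R'-R)}$. The other part has mean $Q^n\{\ell(M^n)>2^{nR'}\}$, which tends to zero by the law of large numbers. Since $\E[\Lambda|G^n,A^n]=1$, we get $\E|\Lambda-1|\to0$.
\end{proof}

We first describe one block of $n$ stages. Its input is a \emph{label} $m_v$ of $nR_v$ bits for each $v\ne o$, known to all agents in $[v]$. For the moment we grant a free service that operates before the block: a string known to all agents of a subtree can be \emph{published} to everybody.

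\textit{Codebook generation:}
For each $v\ne o$ and each value of $m_{\preceq v}$, draw an independent uniform word $\Theta_v^n(m_{\preceq v})$. These words and the true labels define $W_v^n$ and $A_v^n$, which are known throughout $[v]$.

For each $q$ and each value of $(M_1^n,\dots,M_{q-1}^n)$, draw a list as in Lemma~\ref{lem:plant} from $Q^n_{M_q|M^{q-1}}$. Its index is a tuple of \emph{pieces} $(j_{q,u})_{o\prec u\preceq k_q}$, where $j_{q,u}$ has $nR_{q,u}$ bits.

\textit{Encoding:}
The following is done for $q=1,\dots,r$. The leaf $k_q$ chooses the index as in Lemma~\ref{lem:plant}, with $G=M^{q-1}$ and $A=A_{k_q}$. The selected word is $M_q^n$. The pieces are then published one at a time, starting with $j_{q,k_q}$ and moving towards the root.

Before $j_{q,v}$ is published, for $v\ne k_q$, the agents in $[v]$ must learn it. They consider the indices that agree with the pieces already published. If there is more than one, they look for the unique one whose word is jointly typical with $(M_1^n,\dots,M_{q-1}^n,A_v^n)$.

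When all pieces have been published, everybody knows $M^n=(M_1^n,\dots,M_r^n)$. Agent $v$ removes the pads $W_v^n$ to obtain $U_v^n$. It then plays the block symbol by symbol, using its action rule from the conversation.

\textit{Decoding:}
After the block, every agent looks for the unique vector of labels whose pad words are jointly typical with $(M^n,Y^n)$.

\textit{Analysis of one block:}
Fix the labels. To bound the probability of a first error, replace all decoded values by the true ones. By \eqref{eq:r1} and $r$ applications of Lemma~\ref{lem:plant}, we may work under the planted law at a cost of $o(1)$. Under that law $(A^n,M^n,X^n,Y^n)$ is i.i.d.\ with the single-letter law. In particular, it is typical with probability tending to one.

Let $\delta$ denote a quantity that vanishes with the typicality parameter. By the joint typicality lemma \cite[Ch.~2]{EGK}, a wrong word in list $q$ passes the test of $[v]$ with probability at most $2^{-n(I(M_q;A_v|M^{q-1})-\delta)}$. By \eqref{eq:r2}, all pieces are learned correctly with probability tending to one.

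Now let $m'\ne m$ be a wrong vector of labels, and let $D=\{u:m'_{\preceq u}\ne m_{\preceq u}\}$. This set is a disjoint union of subtrees $[v_1],\dots,[v_h]$. At most $2^{n\sum_{u\in D}R_u}$ vectors give the same $D$. The pad words of $m'$ are the true ones outside $D$, and on $D$ they are independent of the true sequences. So $m'$ passes the test with probability at most $2^{-n(I(\Theta_D;M,Y,\Theta_{D^c})-\delta)}$. Moreover,
\[
I(\Theta_D;M,Y,\Theta_{D^c})\ge\sum_iI(\Theta_{[v_i]};M,Y,\Theta_{D^c})\ge\sum_iI(\Theta_{[v_i]};M,Y,A_{v_i^-})=\sum_iC_{v_i}.
\]
The first inequality holds because the $\Theta_{[v_i]}$ are independent. The second holds because $W_{v_i^-}$ is part of $\Theta_{D^c}$ and, by (A2), $S_{v_i^-}$ is a function of $Y$. The equality holds because $\Theta_{[v_i]}$ is independent of $A_{v_i^-}$.

By \eqref{eq:r3}, everybody decodes all labels with probability tending to one. These bounds do not depend on the labels.

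\textit{Removing the free service:}
For each $v$, a block delivers $nR_v$ bits known to $[v]$, and it asks for the publication of $nR_v$ such bits. We now let earlier blocks do the publishing.

A \emph{carrier of size $n$} is a strategy profile on an interval of stages. It uses only the forecasts and signals of that interval and its own randomness. Its input is a label of $nR_v$ bits for each $v\ne o$, known throughout $[v]$. At its end every agent estimates all labels. Throughout, $n$ runs over the multiples of a fixed integer, chosen so that all lengths are integers.

A carrier of depth $0$ assigns each label $m_v$ to one leaf in $[v]$. The leaves send their labels in turn, using ordinary channel codes for the memoryless channels $Z\to Y$ of \eqref{eq:bit}. For a suitable constant $\kappa$, this takes $T_0(n)=\kappa n$ stages and has vanishing maximal error probability.

Number the pieces of a block $1,\dots,L$ in their order of publication, and fix an integer $B$. A carrier of depth $d\ge1$ and size $n$ consists of
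\[
B+L-1\ \text{ carriers of depth }d-1\text{ and size }n/B,\quad\text{followed by }B\text{ blocks of length }n/B.
\]
Each label is cut into $B$ equal parts, and part $b$ is the input of block $b$. Piece number $i$ of block $b$ is published by subcarrier number $b+i-1$.

This schedule is feasible. When subcarrier $b+i-1$ starts, pieces $1,\dots,i-1$ of block $b$ are public. The forecasts and labels of that block are already available, so piece $i$ can be computed by all agents of its subtree. Each subcarrier receives at most one piece of each number $i$. The pieces that it receives for $v$ therefore fit into its label of $(n/B)R_v$ bits, with zeros in the unused places.

By induction on $d$, the following holds as $n\to\infty$, uniformly in the input: all labels are decoded with probability tending to one, and the empirical distribution of $(S,X)$ in every block, at every depth, tends to $\ol Q$ in probability. To see this, again replace all decoded values by the true ones. The inputs of the subcarriers are then functions of the labels, forecasts and randomness of the $B$ final blocks. They are independent of the forecasts, randomness and channel noise of the subcarriers. So the induction hypothesis applies to each subcarrier, and the analysis of one block applies to each final block. The number of error events does not depend on $n$, and the actual play agrees with the analyzed one until the first error.

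Put $\theta=(B+L-1)/B\ge1$. The lengths satisfy $T_d(n)=n+(B+L-1)T_{d-1}(n/B)$, so
\[
T_d(n)=n(1+\theta+\dots+\theta^{d-1})+\kappa\theta^dn.
\]
Only the $\kappa\theta^dn$ stages of depth $0$ lie outside blocks. With $B=Ld$ we have $\theta^d\le e$, so these stages form a fraction at most $\kappa e/d$.

Given $T$, run the longest carrier of depth $d$ that fits, with all-zero input. This leaves a bounded number of stages, in which the agents play arbitrarily. Then
\[
\limsup_{T\to\infty}\E\|\hat Q_T-\ol Q\|_1\le 2\kappa e/d.
\]
Since $\kappa$ does not depend on $d$, letting $d\to\infty$ completes the proof.

\section{Proof of Theorem~\ref{thm:path}}\label{sec:path}

When $V$ determines $(S_2,X_{\ge2})$, inequality \eqref{eq:path} is equivalent to
\begin{equation}\label{eq:psi}
H(S_1|S_k)-H(Y|X_{\ge k},S_k)\le H(S_1|V)-H(Y|V).
\end{equation}
If $S_K$ is not constant, add a dummy root $K+1$. Its inequality follows from that of Agent $K$, because $S_K$ is a function both of $S_1$ and of $Y$, and so
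\[
H(S_1)-H(Y)=H(S_1|S_K)-H(Y|S_K)\le H(S_1|S_K)-H(Y|X_K,S_K).
\]
We may thus assume that Agent $K$ is the root. Assumptions (A1) and (A2) hold.

\textit{Converse.}
Take an admissible conversation and put $V=(U_1,S_2)$. This variable determines $(S_2,X_{\ge2})$. For $k\ge2$,
\[
0\le\Delta_{k-1}=H(Y|U_k,S_k)-H(S_1|S_k)+\big[H(S_1|U_1,S_k)-H(Y|U_1,S_k)\big].
\]
Since $S_2$ is a function both of $S_1$ and of $Y$, the bracket equals $H(S_1|V)-H(Y|V)$. Since $(U_k,S_k)$ determines $X_{\ge k}$, we have $H(Y|U_k,S_k)\le H(Y|X_{\ge k},S_k)$. This proves \eqref{eq:psi}.

The left side of \eqref{eq:psi} depends only on the law of $(S,X)$, and the right side is the same for all $k$. Keep the conditional laws given $V=v$ fixed, and maximize the right side over the weights $P(v)\ge0$ that preserve the law of $(S,X)$. This is a linear program with $|\mc S_1||\mc X|$ equality constraints. It has an optimal solution with at most that many nonzero weights, which gives the cardinality bound. The set of distributions satisfying the condition of the theorem is therefore compact. By Theorem~\ref{thm:tree}, it contains every implementable distribution.

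\textit{Achievability.}
Given a law as in the theorem, let Agent~1 address $X_K$ to $K$, then $X_{K-1}$ to $K-1$, and so on down to $X_2$, and finally $V$ to itself. Each message is drawn from its conditional law given $S_1$ and the earlier messages. Agent~1 draws $X_1$ given $(V,S_1)$. Then $U_k=X_{\ge k}$ for $k\ge2$, and $U_1$ is equivalent to $V$. So \eqref{eq:edge} is exactly \eqref{eq:path}, and Theorem~\ref{thm:tree} applies.

\section{Proof of Theorem~\ref{thm:star}}\label{sec:star}

\textit{Part (i).}
Given a conversation, put $U=U_o$ and $V_k=U_k$. By Lemma~\ref{lem:conv}(b), $U$ is a public conversation. By Lemma~\ref{lem:conv}(a), the triples $(S_k,V_k,X_k)$ are independent given $U$. This gives \eqref{eq:starlaw}, and \eqref{eq:edge} becomes \eqref{eq:star}. Conversely, \eqref{eq:starlaw} describes a conversation in which each agent $k$ ends by addressing $V_k$ to itself.

The slacks are
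\[
\Delta_k=H(Y|U)-H(S_k)+H(S_k|U,V_k)-H(Y|U,V_k).
\]
For each $k$ and $u$, apply the linear program of Section~\ref{sec:path}, preserving the law of $(S_k,X_k)$ given $U=u$. This leaves at most $|\mc S_k||\mc X_k|$ values of $V_k$, which can be relabeled for each $u$. It does not decrease $\Delta_k$ and does not change the other slacks. From now on we impose this bound.

\textit{Part (ii).}
We use separately concave functions of the posterior, as in \cite{AH,MI}. For information complexity, an effective bound on the number of rounds was first obtained in \cite{BS}.

Let $\mc Z$ be the set of vectors $(Q_{SX},\Delta_1,\dots,\Delta_K)$ given by \eqref{eq:starlaw}, without imposing \eqref{eq:star}. Let $\mc Z_r$ be the convex hull of those obtained with $r$ rounds and the stated message alphabets. It is compact. By Carath\'eodory's theorem, its points need at most $|\mc S||\mc X|+K$ time-sharing values.

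We compare the support functions of the two sets in a unit direction $(w,\mu)$. Below, $C$ denotes constants that depend only on the network. For a product prior $\pi=(\pi_1,\dots,\pi_K)$ define
\[
G(\pi)=\max\Big\{\E\,w(S,X)+\sum_k\mu_k\big[I(V_k;Y)+H(S_k|V_k)\big]\Big\},
\]
where the maximum is over $x_o$ and the kernels $P_k(v_k,x_k|s_k)$. We have $|G|\le C$. By the continuity of entropy on fixed alphabets, moving $\pi$ by $O(\epsilon)$ changes $G$ by at most $C\epsilon\log(1/\epsilon)$ for small $\epsilon$.

During a public conversation the posterior of $S$ remains a product law. It is a martingale that starts at $\rho$, and each message moves at most one coordinate $\pi_k$. Let $\pi(U)$ be its final value. Up to the constant $\sum_k\mu_kH(S_k)$, the support function of $\mc Z$ is $\sup_U\E\,G(\pi(U))$.

Let $\cav_k$ denote the concave envelope in $\pi_k$. It preserves upper semicontinuity, and it is attained by a splitting $\pi_k=\sum_i\beta_i\pi_k^i$ with at most $|\mc S_k|$ terms. Agent $k$ realizes this splitting by sending $i$ with probability $\beta_i\pi_k^i(s_k)/\pi_k(s_k)$. Put
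\[
F_0=G,\qquad F_{j+1}=\cav_1\cdots\cav_KF_j.
\]
Then $F_r(\rho)$ is attained with $r$ rounds. Consider the averages
\[
F=\frac1r\sum_{j=0}^{r-1}F_j,\qquad \Phi_k=\frac1r\sum_{j=0}^{r-1}\cav_kF_j.
\]
The function $\Phi_k$ is concave in $\pi_k$. From $F_j\le\cav_kF_j\le F_{j+1}$ we get
\begin{equation}\label{eq:almost}
G\le F\le F_r,\qquad 0\le\Phi_k-F\le(F_r-F_0)/r\le C/r.
\end{equation}

Let $\xi$ have a fixed smooth density with compact support in the relative interior of the product of simplices. Write $f^\epsilon(\pi)=\E f((1-\epsilon)\pi+\epsilon\xi)$. This operation preserves concavity in $\pi_k$. Differentiating the density shows that the second derivatives of $f^\epsilon$ are at most $C\epsilon^{-2}\|f\|_\infty$ in absolute value. Applying this to $f=\Phi_k-F$, we find that
\[
F^\epsilon(\pi)-\frac{C}{r\epsilon^2}\|\pi\|_2^2
\]
is concave in each $\pi_k$ separately. Jensen's inequality, applied to one message at a time, gives for every public conversation
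\[
\E\,G(\pi(U))\le\E F^\epsilon(\pi(U))+C\epsilon\log\frac1\epsilon\le F^\epsilon(\rho)+\frac C{r\epsilon^2}+C\epsilon\log\frac1\epsilon.
\]

We take $\mc S_k$ to be the support of $\rho_k$, so $\rho_k$ is an interior point. Near it, the bounded concave function $\Phi_k$ is $C$-Lipschitz in $\pi_k$. Changing one coordinate at a time and using \eqref{eq:almost}, we obtain
\[
F^\epsilon(\rho)\le F(\rho)+C(\epsilon+1/r)\le F_r(\rho)+C(\epsilon+1/r).
\]
Take $\epsilon=r^{-1/3}$; small $r$ are absorbed in $C$. The support function of $\mc Z$ exceeds that of $\mc Z_r$ by at most $\delta_r=Cr^{-1/3}\log r$ in every unit direction. So every point in the closure of $\mc Z$ is within $\delta_r$ of $\mc Z_r$.

By (i), an implementable $\ol Q$ is therefore within $\delta_r$ of the marginal of a point of $\mc Z_r$ whose slacks are at least $-\delta_r$. The uniform mixture of the conversations used for \eqref{eq:bit} lies in $\mc Z_r$ and has strictly positive slacks. Mixing it in with weight $O(\delta_r)$ restores \eqref{eq:star} and proves (ii).

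\appendices

\section{Mute Leaves}\label{app:mute}

We prove the direct part of Theorem~\ref{thm:tree} under \eqref{eq:prod} and (A2) by induction on the number of agents. A root on its own can implement any law of its action. Networks without mute leaves were treated in Section~\ref{sec:tree}. So let $\lambda$ be a mute leaf with parent $p$, and fix an admissible conversation with law $Q$.

Write $O=(S_u,U_u,X_u)_{u\ne\lambda}$. The law of $Y$ depends only on $(O,S_\lambda)$. With Lemma~\ref{lem:conv}(a), this gives the Markov chain
\begin{equation}\label{eq:mute}
(U_\lambda,X_\lambda)-(U_p,S_\lambda)-(O,Y).
\end{equation}
The right side of \eqref{eq:edge} for $v=\lambda$ is then at most zero, so $I(S_\lambda;U_p|S_p)=0$. By Lemma~\ref{lem:conv}(a) again, the law of $S_\lambda$ given $O$ is $\rho_\lambda(\cdot|S_p)$.

Delete $\lambda$ as in Lemma~\ref{lem:conv}(b). What remains is a conversation for the channel $\Gamma'=\sum_{s_\lambda}\rho_\lambda(s_\lambda|s_p)\Gamma$, evaluated at any fixed $x_\lambda$. This channel satisfies \eqref{eq:prod} and (A2).

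The new conversation is admissible. Only the slacks with $o\prec v\prec\lambda$ can change. For such $v$, put $g=v^-$ and $U'=U_{[v]\setminus\{\lambda\}}$. By \eqref{eq:mute}, $I(U_\lambda;Y|U',S_g)\le I(U_\lambda;S_{[v]}|U',S_g)$. The chain rule then gives
\[
0\le\Delta_v\le I(U';Y|U_g,S_g)-I(U';S_{[v]}|S_g)\le I(U';Y|U_g,S_g)-I(U';S_{[v]\setminus\{\lambda\}}|S_g),
\]
and the last expression is the new slack.

Enlarge the action of $p$ to $(X_p,U_p)$, where the second component has no effect on the channel. By induction, there are deterministic strategies for the smaller network whose empirical distribution converges in mean to the corresponding marginal of $Q$. Use them in the original network. Agent $\lambda$ knows all that $p$ knows, so it can compute $U_{p,t}$. Let it draw $X_{\lambda,t}$ from $Q(\cdot|U_{p,t},S_{\lambda,t})$.

No agent uses $S_{\lambda,t}$, beyond $S_{p,t}$, before stage $t$. So the other agents face the channel $\Gamma'$. Given their forecasts and the past, $(S_{\lambda,t},X_{\lambda,t})$ has the law $\rho_\lambda(s_\lambda|S_{p,t})Q(x_\lambda|U_{p,t},s_\lambda)$. This is also the law of $(S_\lambda,X_\lambda)$ given $O$ under $Q$. The law of large numbers for bounded martingale differences now gives $\E\|\hat Q_T-Q_{SX}\|_1\to0$.

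\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

We use natural logarithms and write $h$ for the binary entropy. The function $F$ and the staircase conversation below are those found by Ma and Ishwar \cite{MI} for computing the AND of two independent bits. We verify the properties that we need.

Under perfect monitoring the right side of \eqref{eq:star} is $I(V_k;X_k|U,S_k)$, which is largest for $V_k=X_k$. The constraints become
\begin{equation}\label{eq:pm}
I(S_k;U)\le H(X_k|U,S_k),\qquad k=1,2.
\end{equation}
Let $g(b)=h(b)+\ln b+1-b$. Define a symmetric continuous function on $[0,1]^2$ by
\[
F(a,b)=h(b)-a\,g(b)\quad\text{for }a\le b,\qquad F(0,0)=0.
\]
For $0<a<1$, the function $F(a,\cdot)$ is linear on $[0,a]$ with slope $-g(a)$. Its right derivative at $a$ is also $-g(a)$. On $(a,1)$ its second derivative is $(a-b)/(b^2(1-b))<0$. So $F$ is concave in each variable. Dividing by $\alpha^2$ and differentiating verifies that
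\begin{equation}\label{eq:int}
F(\alpha,\alpha)=2\alpha^2\int_\alpha^1\frac{h(z)}{z^3}\,dz,\qquad
2h(\alpha)-F(\alpha,\alpha)=2\alpha^2\int_\alpha^1\frac1{z^3}\ln\frac1{1-z}\,dz.
\end{equation}

\textit{Converse.}
Let $(a,b)$ be the posterior probabilities of $S_1=1$ and $S_2=1$ given $U$. Separate concavity gives $\E F(a,b)\le F(\alpha,\alpha)$. Given $U$, the expected number of transmitters whose on--off decision differs from $S_1S_2$ is at least
\[
\eta(a,b)=a\min(b,1-b)+b\min(a,1-a).
\]
The function $\eta$ vanishes exactly when $ab=0$ or $a=b=1$, and there $F(a,b)=h(a)+h(b)$.

Along admissible laws whose marginals tend to $\ol Q_\alpha$, we have $\E\eta(a,b)\to0$. By continuity and compactness, $\E[h(a)+h(b)-F(a,b)]\to0$. Hence
\[
I(S_1;U)+I(S_2;U)\ge2h(\alpha)-F(\alpha,\alpha)-o(1).
\]
Also $H(X_k|U,S_k)=H(X_k|U,S)\le H(X_k|S)\to\alpha^2\ln2$. With \eqref{eq:pm} and \eqref{eq:int}, this yields \eqref{eq:ex}.

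Suppose that an admissible law has marginal exactly $\ol Q_{\alpha^\star}$. Then $\eta(a,b)=0$ almost surely, and the inequalities above force $\E F(a,b)=F(\alpha^\star,\alpha^\star)$. Since $\eta(\alpha^\star,\alpha^\star)>0$, some message moves the posterior. The first one to do so puts positive mass above $\alpha^\star$ in one coordinate, where $F$ lies strictly below its tangent. It therefore decreases $\E F$ strictly, and later messages cannot increase it. This is a contradiction.

\textit{Achievability.}
Take a partition $\alpha=z_0<\dots<z_N=1$. At the posterior $(z_i,z_i)$, Transmitter~1 splits its coordinate into $0$ and $z_{i+1}$. If the outcome is not $0$, Transmitter~2 does the same. The conversation stops when a coordinate is $0$ or when $(1,1)$ is reached. Then $S_1S_2$ is public, so the agents can play $\ol Q_\alpha$ with $H(X_k|U,S_k)=\alpha^2\ln2$.

The point $(z_i,z_i)$ is reached with probability $\alpha^2/z_i^2$. Thus
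\[
H(S_2|U)=\sum_i\frac{\alpha^2}{z_i^2}\Big(1-\frac{z_i}{z_{i+1}}\Big)h(z_i),\qquad
H(S_1|U)=\sum_i\frac{\alpha^2}{z_iz_{i+1}}\Big(1-\frac{z_i}{z_{i+1}}\Big)h(z_{i+1}).
\]
As the mesh tends to zero, both sums tend to $F(\alpha,\alpha)/2$. If \eqref{eq:ex} holds, \eqref{eq:int} shows that \eqref{eq:pm} holds up to a vanishing error. Independent uniform actions give both agents positive slack, so mixing them in with vanishing weight removes this error. Theorem~\ref{thm:star} then shows that $\ol Q_\alpha$ is implementable.

\end{document}
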